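# Settling the Approximability of Maximum Margin Clustering by Exploiting the Absence of Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin clustering asks for a hyperplane that splits $n$ unlabeled points while staying as far as possible from all of them. Its homogeneous form, the furthest hyperplane problem, has an $O(n)$-approximation and no approximation scheme, and Karnin et al. (2012) left open whether a constant factor is achievable. We show that both problems are NP-hard to approximate within $n^{1-\epsilon}$. We then locate the threshold for the furthest hyperplane problem at $n/\log n$, up to a factor of $\log\log n$ on either side. A deterministic polynomial-time algorithm achieves ratio $O(n\log\log n/\log n)$, and under the exponential time hypothesis none achieves ratio $o(n/(\log n\log\log n))$. Our construction also shows that the known trade-off between margin and outliers is optimal, and that semidefinite relaxation has the optimal exponent for multicast beamforming. Finally, we prove that the maximum margin hyperplane converges to the hyperplane of lowest density in every dimension, answering a question of Ben-David et al. (2009).

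## 1 Introduction

**Motivation:** When labels are scarce, a natural place for a decision boundary is a wide region that contains no data. This principle underlies transductive support vector machines (Joachims, 1999) and maximum margin clustering (Xu et al., 2004). Over the complex numbers, the same optimization problem describes an antenna array that must reach many receivers with the least power (Sidiropoulos et al., 2006).

The problem is non-convex, and its approximability has remained open. Semidefinite relaxation finds a margin within a factor $O(n)$ of the best (Luo et al., 2007), while the known hardness excludes only some constant factor (Karnin et al., 2012). Karnin et al. asked whether any constant factor can be achieved.

**Overview:** Our construction has a parallel in the work of Balcan, Dick and Mansour (2015) on learning output codes from few labels. They observe that unlabeled data constrains a classifier in two ways. If the classes are separated by a gap, then every chain of nearby points carries a single label. If data is plentiful throughout the classes, then a hyperplane that borders an empty region must be close to a true class boundary. They use these facts to read a classifier off a given sample.

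We instead write a computation into a sample. We lay points along line segments, so densely that a hyperplane with a noticeable margin cannot cross any segment. We place the segments so that every hyperplane passing between them encodes a satisfying assignment of a given formula. Adding points to the segments leaves the margin of these hyperplanes intact and drives the margin of every other hyperplane to zero. The hardness gap therefore grows linearly with the number of points.

**Our results:** We give nearly matching lower and upper bounds on the approximation ratio, and we determine what the exact optimum estimates.

**Hardness of approximation:** For every $\epsilon>0$, approximating the margin within $n^{1-\epsilon}$ is NP-hard, whether or not the hyperplane must pass through the origin (Theorem 1). For hyperplanes through the origin, the exponential time hypothesis excludes ratio $o(n/(\log n\log\log n))$ (Theorem 2). Neither proof uses the PCP theorem.

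**A nearly optimal algorithm:** For every $2\le k\le n$, we achieve ratio $48n/k$ in time $k^{O(k)}$ times a polynomial (Theorem 3). This gives ratio $O(n\log\log n/\log n)$ in polynomial time, which is below the integrality gap of the semidefinite relaxation. The algorithm constructs a norm in which each point either has its label determined by a coarse guess of the solution, or can be moved out of the margin cheaply.

**Consistency:** Ben-David et al. (2009) proved that, on the line, the widest gap in a sample converges to the point of lowest density. They left higher dimensions open. We prove consistency in every dimension and find the asymptotic width of the gap (Theorem 4).

**Outliers and complex data:** Ignoring an $O(\alpha)$ fraction of the points allows one to achieve an $\alpha$ fraction of the optimal margin (Karnin et al., 2012). We show that this is optimal up to a constant (Theorem 5). We also show that the minimum power in multicast beamforming is NP-hard to approximate within $n^{1-\epsilon}$ (Theorem 6).

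## 2 Related Work

The closest work is that of Karnin et al. (2012), who named the furthest hyperplane problem and proved it NP-hard, as Ben-David et al. (2009) had conjectured. They excluded an approximation scheme by a reduction from a gap version of satisfiability, in which assignments are encoded as sign vectors. We use the same encoding. They also gave the outlier guarantee above, and an algorithm with running time $n^{O(1/\theta^2)}$ for points in the unit ball with optimal margin $\theta$. To our knowledge, no superconstant hardness factor and no polynomial-time ratio $o(n)$ were previously known.

Luo et al. (2007) study the minimization of $\|w\|^2$ subject to $n$ concave homogeneous quadratic constraints, which includes our problem with the objective inverted and squared. They show that semidefinite relaxation has ratio $O(n^2)$ over the reals and $O(n)$ over the complex numbers, and that both bounds are tight for that relaxation. Our results show that no polynomial-time algorithm improves either exponent unless P = NP.

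Other work makes assumptions on the data. Cao and Vempala (2023) find the margin in polynomial time when a band is deleted from an affine image of a product of identical symmetric log-concave distributions. Pavlidis et al. (2016) relate minimum density and maximum margin hyperplanes by shrinking the bandwidth of a density estimate on a fixed sample. Theorem 4 concerns a growing sample, and is an analogue for slabs of results on maximal spacings (Janson, 1987).

Our algorithm borrows two ideas. Its local step comes from Bang's (1951) solution of the plank problem. Its norm is obtained by adjusting weights according to leverage scores, in the spirit of Forster (2002) and Cohen et al. (2015). The new ingredients are a truncated form of Bang's potential and a choice of weights that controls both the curvature of that potential and the number of starting points.

## 3 Preliminaries

The input is a list $S=(x_1,\dots,x_n)$ of points in $\mathbb{Q}^d$, where repetitions are allowed and $d$ is part of the input. The *margin* of a hyperplane is its Euclidean distance to the nearest point of $S$. The *furthest hyperplane problem* (FHP) asks for a hyperplane $w^\perp$ through the origin that attains
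$$\theta(S)=\max_{\|w\|=1}\ \min_j|\langle w,x_j\rangle| .$$
*Maximum margin clustering* (MMC) maximizes the margin over all affine hyperplanes that have points of $S$ strictly on both sides. An algorithm has *ratio* $\rho$ if it always returns a feasible hyperplane whose margin is at least $1/\rho$ times the optimum.

A *formula* is a 3-CNF formula with $N$ variables and $M$ clauses of exactly three literals, and its size is $m=N+M$. We use the exponential time hypothesis (ETH) in the following form: for some $c>0$, satisfiability of formulas cannot be decided in time $O(2^{cm})$. This is equivalent to the usual form by the sparsification lemma (Impagliazzo et al., 2001).

We write $y_+=\max(y,0)$, and $\|v\|_A^2=v^\top Av$ for a positive definite matrix $A$.

## 4 Hardness of Approximation

We first describe a continuous data set whose empty regions encode satisfying assignments. Let $e_0,\dots,e_N$ be the standard basis of $\mathbb{R}^{N+1}$. Represent the $i$th variable by $e_i$ and its negation by $-e_i$, and let $v_C$ be the sum of the three literals of clause $C$.

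**Definition 1.** The set $\Gamma$ of a formula is the union of the following segments and their reflections through the origin:

1. the *spine* $\{se_0 : 1/2\le s\le 6\}$;
2. for each variable $i$, the *crossbar* $\{6e_0+se_i : |s|\le 3\}$;
3. for each variable $i$, the *variable segment* $\{e_i+se_0 : |s|\le 1/2\}$;
4. for each clause $C$, the *clause segment* $\{v_C+se_0 : 3/2\le s\le 6\}$.

There are $2(1+2N+M)$ segments, each of length at most 6. For a normal vector $u$, the crossbars keep the ratios $|u_i/u_0|$ from being large and the variable segments keep them from being small. Each clause segment then excludes one sign pattern.

**Lemma 1.** *(1) If $\xi\in\{\pm1\}^N$ satisfies the formula, then $u=(1,\xi)$ has $|\langle u,x\rangle|\ge 1/2$ for all $x\in\Gamma$.*

*(2) Let $u_0>0$, and set $\xi_i=1$ if $u_i>0$ and $\xi_i=-1$ otherwise. If $\xi$ violates a clause $C$, then $u^\perp$ meets the clause segment of $C$, or the crossbar or variable segment of a variable of $C$.*

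*Proof.* For (1), the bound is immediate on the first three kinds of segment. A satisfied clause has $\langle u,v_C\rangle\ge-1$, which gives the bound on its segment.

For (2), rescale so that $u_0=1$. Suppose $u^\perp$ misses the crossbar and the variable segment of each variable $i$ of $C$. The former gives $|u_i|<2$ and the latter gives $|u_i|>1/2$. All three literals are false, so $-6<\langle u,v_C\rangle<-3/2$. The point of the clause segment with $s=-\langle u,v_C\rangle$ then lies on $u^\perp$. ∎

An affine hyperplane might try to avoid the segments by cutting off a small part of $\Gamma$. The next lemma shows that the spine and crossbars prevent this.

**Lemma 2.** *If some affine hyperplane misses $\Gamma$ and has points of $\Gamma$ on both sides, then the formula is satisfiable.*

*Proof.* Let the hyperplane be $\langle u,x\rangle+b=0$, and let $K$ be the union of the spine and the crossbars. Each of $K$ and $-K$ is connected, so each lies on one side. The convex hull of $K\cup-K$ contains the set $\{x:|x_0|\le6,\ \sum_{i\ge1}|x_i|\le3\}$, which contains $\Gamma$. Therefore $K$ and $-K$ lie on opposite sides.

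After negating $(u,b)$ if necessary, we have $\langle u,x\rangle>|b|$ on $K$. In particular, $u_0>2|b|$ and $u^\perp$ misses every crossbar.

Suppose $u^\perp$ meets a variable or clause segment. That segment is parallel to $e_0$ and has length at least 1, so $|\langle u,x\rangle|$ takes every value in $[0,u_0/2]$ on it, including $|b|$. The affine hyperplane then meets the segment or its reflection, which is a contradiction. By Lemma 1(2), the signs of $u$ satisfy every clause. ∎

It remains to replace each segment by a finite chain of points.

**Theorem 1.** *For every $0<\epsilon<1$, it is NP-hard to approximate FHP or MMC within ratio $n^{1-\epsilon}$.*

*Proof.* Let $G=m^{\lceil2/\epsilon\rceil}$, and let $S$ consist of $G+1$ equally spaced points on each segment, including the endpoints. Then $n=O(mG)$.

If the formula is satisfiable, Lemma 1(1) gives a hyperplane through the origin with margin at least $1/(2\sqrt{N+1})$. Since $S=-S$, every hyperplane through the origin with positive margin is also feasible for MMC.

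If the formula is unsatisfiable, then by Lemma 2 every hyperplane that is feasible for MMC meets a segment. Consecutive points are at most $6/G$ apart, so its margin is at most $3/G$. The same bound follows for FHP.

The two cases differ by a factor of at least $G/(6\sqrt{N+1})$. This exceeds $n^{1-\epsilon}=O(mG^{1-\epsilon})=O(G/m)$ when $m$ is large. ∎

In the satisfiable case the hyperplane splits $S$ exactly in half, so the theorem continues to hold if the clusters are required to be balanced. It also applies to hard-margin transductive support vector machines, by giving the two points $\pm6e_0$ the labels $\pm1$.

To get closer to the threshold for FHP, we shorten most of the segments and use fewer points on the others.

**Theorem 2.** *Under ETH, no polynomial-time algorithm for FHP has ratio $o(n/(\log n\log\log n))$.*

*Proof.* Let $G\ge1$ be an integer, and put $q=\lceil\sqrt N\rceil$, $\gamma=1/(4qG)$ and $a=6/q=24G\gamma$. Divide the coordinate $x_0$ of every point of $\Gamma$ by $q$. Every segment other than a crossbar now has length at most $a$, and we place $24G+1$ equally spaced points on it. On crossbar $i$ we take the points $ae_0+se_i$ with $|s|\le3$ for which either

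- $|s|\le a$ and $s\in\gamma\mathbb{Z}$, or
- $2^la\le|s|\le2^{l+1}a$ and $s\in2^l\gamma\mathbb{Z}$, for some integer $l\ge0$.

Including reflections, this gives at most $C_0Gm\log m$ points, for an absolute constant $C_0$.

If $\xi$ satisfies the formula, then the normal $(q,\xi)$ has length at most $\sqrt2q$, so $\theta(S)\ge1/(3q)>G\gamma$.

Suppose the formula is unsatisfiable, and let $w$ be a unit vector. By Lemma 2 and symmetry, $w^\perp$ meets one of the unreflected segments. If this is not a crossbar, or is a crossbar met at a parameter $|s|\le a$, then a point of $S$ lies within distance $\gamma$ of $w^\perp$. Otherwise $aw_0+sw_i=0$ for some $i$ and some $s$ with $2^la\le|s|\le2^{l+1}a$, which forces $|w_i|\le2^{-l}$. Rounding $s$ toward zero to a multiple of $2^l\gamma$ gives a point $x\in S$ with $|\langle w,x\rangle|\le\gamma$. Hence $\theta(S)\le\gamma$, and ratio $G$ suffices to decide satisfiability.

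Now fix $\beta>0$. Take $n=\lceil2^{\beta m}\rceil$ and $G=\lfloor n/(C_0m\log m)\rfloor$, and repeat points until there are exactly $n$. For fixed $\beta$ we have $\log n\log\log n=\Theta(m\log m)$, so an algorithm as in the statement has ratio at most $G$ once $m$ is large. It decides satisfiability in time $2^{O(\beta m)}$, where the constant in the exponent does not depend on $\beta$. Taking $\beta$ small contradicts ETH. ∎

## 5 A Nearly Optimal Algorithm

Theorem 2 suggests that improving the ratio from $n$ to $n/k$ should cost time roughly exponential in $k$. In this section we achieve this trade-off.

**Theorem 3.** *For every integer $2\le k\le n$, FHP and MMC can be approximated deterministically within ratio $48n/k$, in time $k^{O(k)}$ times a fixed polynomial in the input length. In particular, ratio $O(n\log\log n/\log n)$ is achievable in polynomial time.*

Put $t=k/n$. By trying several scalings of the data, we will be able to assume the following.

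**Assumption 1.** There is a unit vector $w^*$ with $|\langle w^*,x_j\rangle|\ge1$ for all $j$.

Our goal is a vector $w$ with $\|w\|\le3$ and $|\langle w,x_j\rangle|\ge t/8$ for all $j$. We find it by local search on a potential that penalizes points near the hyperplane. The penalty of a point has a sharp peak where the hyperplane passes through it, so moving off the peak in one of two opposite directions should lower the potential. The difficulty is that the curvature of the other penalties can cancel this gain. We therefore choose the penalty weights together with a norm that accounts for all of the curvature.

Let $s_{\min}$ be the largest power of two that is at most $1/(8\sqrt k)$, and let $s_{\max}$ be the smallest power of two that is at least $\max(1,\max_j\|x_j\|)$. The *levels* are the powers of two from $s_{\min}$ to $s_{\max}$, and $B$ denotes their number. For a level $s$, define
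$$r(s)=\max(1,s),\qquad \tau(s)=\frac{t}{\min(r(s),B)},\qquad \mu(s)=\frac{\tau(s)}{s^2}.$$
Note that $t/B\le\tau(s)\le t$ and $\tau(s)r(s)\ge t$.

Each point $x_j$ has a current level $s_j$, and we write $r_j,\tau_j,\mu_j$ for the corresponding values. The levels determine
$$A=kI+\sum_j\mu_jx_jx_j^\top,\qquad \sigma_j^2=x_j^\top A^{-1}x_j,\qquad v_j=\frac{\tau_jr_j}{2\sigma_j^2}A^{-1}x_j .$$
We call $x_j$ *free* if $\sigma_j\ge s_j$. For a starting point $p$, the potential is
$$\Phi_p(w)=\|w-p\|_A^2+\sum_j\mu_j\bigl(r_j-|\langle w,x_j\rangle|\bigr)_+^2 .$$

> **Input:** Nonzero points $x_1,\dots,x_n$ and an integer $2\le k\le n$.
>
> 1. Set $s_j=s_{\max}$ for all $j$.
> 2. While some $x_j$ is not free and has $s_j>s_{\min}$, halve $s_j$ and update $A$.
> 3. Construct the set $\mathcal N$ of Lemma 4.
> 4. For each $p\in\mathcal N$ with $\Phi_p(p)\le4k$, start from $w=p$. While some free $x_j$ has $|\langle w,x_j\rangle|<t/8$, replace $w$ by whichever of $w\pm v_j$ has the smaller potential $\Phi_p$.
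> 5. Among the nonzero final vectors $w$, output one for which $w^\perp$ has the largest margin.
>
> **Algorithm 1:** Reweighted local search.

The analysis has two parts. We first show that $A$ has a small determinant, so that few starting points are needed. We then show that the local search makes progress as long as a free point is close to the hyperplane.

**Lemma 3.** *Step 2 ends after at most $nB$ iterations, and then $\ln\det(A/k)=O(k\log k)$.*

*Proof.* Each point leaves each level at most once, which bounds the number of iterations. Initially,
$$\ln\det(A/k)\le\sum_j\mu_j\|x_j\|^2/k\le nt/k=1 .$$

Suppose $x_j$ leaves level $s$, so that $\sigma_j<s$ just before the update. Since $\tau(s)\le\tau(s/2)\le2\tau(s)$, its weight increases by some $\Delta$ with $0\le\Delta\le8\tau(s)/s^2$. By the matrix determinant lemma, $\ln\det A$ increases by $\ln(1+\Delta\sigma_j^2)\le8\tau(s)$.

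There are $O(\log k)$ levels with $s\le1$, and each has $\tau(s)=t$. The other levels have $\tau(s)\le t/s+t/B$, and these bounds sum to at most $2t$. Each point therefore contributes $O(t\log k)$ in total, and $nt=k$. ∎

From now on, all quantities refer to the final levels.

**Lemma 4.** *In time $k^{O(k)}$ times a polynomial, one can list a set $\mathcal N$ of $k^{O(k)}$ vectors in the unit ball such that every unit vector $u$ has some $p\in\mathcal N$ with $\|u-p\|_A^2\le3k$.*

*Proof.* Work in an orthonormal eigenbasis of $A/k$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge1$. Let $D$ be the number of eigenvalues that are at least 2, so that $2^D\le\det(A/k)$. Let $\mathcal N$ consist of the vectors in the unit ball whose $i$th coordinate is a multiple of $1/(2\sqrt{D\lambda_i})$ for $i\le D$ and is zero for $i>D$.

Given $u$, round its first $D$ coordinates toward zero to this grid and set the others to zero. The result $p$ lies in $\mathcal N$ and satisfies $\|u-p\|_A^2\le k/4+2k$.

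If $D=0$ then $\mathcal N=\{0\}$. Otherwise, the grid cells centered at the points of $\mathcal N$ have disjoint interiors and lie in the $D$-dimensional ball of radius $5/4$. The unit ball has volume at most $(2\pi e/D)^{D/2}$, so
$$|\mathcal N|\le\Bigl(\frac54\Bigr)^D\Bigl(\frac{2\pi e}{D}\Bigr)^{D/2}\prod_{i\le D}2\sqrt{D\lambda_i}\le2^{O(D)}\sqrt{\det(A/k)}=k^{O(k)},$$
by Lemma 3. Every partial choice of coordinates with norm at most 1 extends to a point of $\mathcal N$, so depth-first search lists the set with polynomial delay. The slack between $9k/4$ and $3k$ absorbs the error from computing the eigenbasis and the grid to polynomially many bits. ∎

**Lemma 5.** *If $x_j$ is free and $|\langle w,x_j\rangle|<t/8$, then one of $w\pm v_j$ has potential at most $\Phi_p(w)-t^2/(4B^2)$.*

*Proof.* Let $g(y)=(r-|y|)_+^2$. The function $g(y)+2r|y|$ equals $r^2+y^2$ for $|y|\le r$ and $2r|y|$ otherwise, so its derivative is 2-Lipschitz. Also, $|y+h|+|y-h|-2|y|=2(|h|-|y|)_+$. Together these give
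$$g(y+h)+g(y-h)-2g(y)\le2h^2-4r(|h|-|y|)_+ .$$

We apply this to every penalty, keeping the negative term only for $x_j$. Since $\sum_l\mu_l\langle v_j,x_l\rangle^2\le\|v_j\|_A^2$, we obtain
$$\Phi_p(w+v_j)+\Phi_p(w-v_j)-2\Phi_p(w)\le4\|v_j\|_A^2-4\mu_jr_j\bigl(|\langle v_j,x_j\rangle|-|\langle w,x_j\rangle|\bigr).$$

By definition, $\langle v_j,x_j\rangle=\tau_jr_j/2$. Because $x_j$ is free,
$$\|v_j\|_A^2=\frac{\tau_j^2r_j^2}{4\sigma_j^2}\le\frac{\tau_j^2r_j^2}{4s_j^2}.$$
Moreover, $|\langle w,x_j\rangle|<t/8\le\tau_jr_j/8$. The second difference of $\Phi_p$ is therefore at most
$$\frac{\tau_j^2r_j^2}{s_j^2}\Bigl(1-\frac32\Bigr)\le-\frac{\tau_j^2}{2}\le-\frac{t^2}{2B^2},$$
where we used $r_j\ge s_j$. The better of the two moves gains at least half of this amount. ∎

*Proof of Theorem 3.* Each local search starts with potential at most $4k$, and the potential is nonnegative. By Lemma 5 the search ends within $16kB^2/t^2$ moves. Since $B$ is polynomial in the input length, Algorithm 1 has the claimed running time, whether or not Assumption 1 holds.

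Suppose that Assumption 1 holds, and choose $p\in\mathcal N$ with $\|w^*-p\|_A^2\le3k$. If $s_j>1$, the penalty of $x_j$ is always at most $\mu_jr_j^2=\tau_j\le t$. If $s_j\le1$, then $r_j=1$ and $(1-|\langle p,x_j\rangle|)_+\le|\langle w^*-p,x_j\rangle|$. It follows that
$$\Phi_p(p)\le nt+\sum_j\mu_j\langle w^*-p,x_j\rangle^2\le k+3k .$$

The algorithm therefore runs a search from $p$. Its final vector $w$ satisfies $\|w-p\|_A^2\le\Phi_p(w)\le4k$. Since $A\succeq kI$, this gives $\|w\|\le3$. It also gives $\|w-w^*\|_A\le(2+\sqrt3)\sqrt k\le4\sqrt k$.

Every free point has $|\langle w,x_j\rangle|\ge t/8$, by the stopping rule. Every other point has $\sigma_j<s_{\min}$, so the Cauchy–Schwarz inequality gives
$$|\langle w,x_j\rangle|\ge1-\sigma_j\|w-w^*\|_A\ge\frac12\ge\frac t8 .$$
Thus $w^\perp$ has margin at least $t/24$.

We now remove Assumption 1. If some input point is zero, then every hyperplane is optimal for FHP. Otherwise let $R=\min_j\|x_j\|>0$. With probability at least $1/2$, a standard Gaussian vector has norm at most $2\sqrt d$ and inner product at least $R/(4n)$ in absolute value with every $x_j$. Hence $R/(8n\sqrt d)\le\theta(S)\le R$. We can therefore list $O(\log(nd))$ powers of two, one of which is a number $\theta'\in[\theta(S)/2,\theta(S)]$. The points $x_j/\theta'$ satisfy Assumption 1, so the best of these runs has margin at least $t\,\theta(S)/48$.

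For MMC we use the reduction of Karnin et al. (2012). An optimal hyperplane has a nearest point on each side, and these are at equal distance from it, since otherwise a translation would improve the margin. It therefore passes through their midpoint. For each pair of distinct input points, we move their midpoint to the origin and approximate FHP. Any resulting hyperplane of positive margin separates the pair, so it is feasible for MMC. The best of these has ratio at most $48n/k$.

Finally, $k=\Theta(\log n/\log\log n)$ gives $k^{O(k)}=n^{O(1)}$. ∎

The factor $\log k$ in the exponent comes only from the levels between $s_{\min}$ and 1 in Lemma 3. Those levels are needed to ensure that every point that is not free has its label determined by the starting point.

## 6 Consistency of the Maximum Margin Hyperplane

We now ask what the absence of data reveals when the sample is random. We use the model of Ben-David et al. (2009).

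**Assumption 2.** The dimension $d\ge2$ is fixed. The points are drawn independently from a density $f$ that is continuous on the closed unit ball and zero outside it.

For a unit vector $w$, let $\bar f(w)$ be the integral of $f$ over $w^\perp$. This is a continuous function of $w$, and we write $f_{\min}$ for its minimum. The idea is that every open set of normals contains about $n^{d-1}$ thin slabs that are nearly independent in pairs. Since this exponent is the same everywhere, the density alone decides where the widest empty slab occurs.

**Theorem 4.** *Suppose Assumption 2 holds, and let $\hat w_n$ attain $\theta(S)$. Then $\bar f(\hat w_n)\to f_{\min}$ in probability. In particular, if the hyperplane of lowest density is unique, then $\hat w_n^\perp$ converges to it in probability. If $f_{\min}>0$, then also*
$$\frac{n\,\theta(S)}{\ln n}\to\frac{d-1}{2f_{\min}}\quad\text{in probability.}$$

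*Proof.* By uniform continuity of $f$ on the ball, the slab $\{x:|\langle w,x\rangle|<s\}$ has mass $2s(\bar f(w)+o(1))$ as $s\to0$, uniformly in $w$. Fix $0<\kappa<1$, and for $a>0$ define
$$s_\pm(a)=\frac{(d-1\pm\kappa)\ln n}{2an}.$$

First we show that, with probability tending to 1, no $w$ with $\bar f(w)\ge a$ has margin at least $s_+(a)$. Choose a $1/n$-net of size $O(n^{d-1})$ inside the set of unit vectors with $\bar f\ge a$. If some vector in this set has margin at least $s_+(a)$, then a net point has margin at least $s_+(a)-1/n$. For each net point this has probability at most $n^{-(d-1+\kappa)+o(1)}$, and a union bound proves the claim.

Next we show that, if $a>f_{\min}$, then $\theta(S)\ge s_-(a)$ with probability tending to 1. The nonempty open set $\{\bar f<a\}$ contains $\Omega((n/\ln^3n)^{d-1})$ unit vectors whose pairwise angles lie between $\ln^3n/n$ and $\pi/2$. Let $Z$ count the empty slabs of half-width $s=s_-(a)$ with these normals. Each is empty with probability at least $n^{-(d-1-\kappa)-o(1)}$, so $\mathbb{E}Z\to\infty$.

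Two of these slabs, with masses $p$ and $p'$ and at angle $\varphi$, intersect in a set of mass $p''=O(s^2/\sin\varphi)=O(1/(n\ln n))$. For large $n$, both are empty with probability
$$(1-p-p'+p'')^n\le(1-p)^n(1-p')^n(1+2p'')^n=(1+o(1))(1-p)^n(1-p')^n .$$
Thus $\operatorname{Var}Z\le\mathbb{E}Z+o((\mathbb{E}Z)^2)$, and Chebyshev's inequality proves the second claim.

Given $a'>f_{\min}$, choose $a\in(f_{\min},a')$ and then $\kappa$ so small that $s_+(a')<s_-(a)$. The two claims imply that $\bar f(\hat w_n)<a'$ with probability tending to 1. Convergence to a unique minimizer follows by compactness. The limit of $n\,\theta(S)/\ln n$ follows by taking $a=f_{\min}$ in the first claim, letting $a\downarrow f_{\min}$ in the second, and letting $\kappa\downarrow0$. ∎

## 7 Extensions to Outliers and Complex Data

The instances of Section 4 remain hard when some points may be ignored, provided that we start from a formula with a gap. We use the PCP theorem in the following form (Feige, 1998). For some $0<\delta<1$, given a formula in which every variable occurs in at least one and at most five clauses, it is NP-hard to distinguish whether the formula is satisfiable or every assignment violates at least $\delta M$ clauses.

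**Theorem 5.** *There is a constant $c>0$ such that, for every $0<\epsilon<1$, it is NP-hard to distinguish the following two cases, given $S$ and $\theta_0>0$:*

1. *$\theta(S)\ge\theta_0$.*
2. *For every unit vector $w$ and every $\alpha\in[n^{-(1-\epsilon)},1]$, at least $c\alpha n$ points lie within distance $\alpha\theta_0$ of $w^\perp$.*

*Proof.* Take the points from the proof of Theorem 1, and divide their coordinate $x_0$ by $q=\lceil\sqrt N\rceil$. Since $N\le3M$, we have $n\le32MG$. Put $\theta_0=1/(3q)$. As in Theorem 2, a satisfiable formula gives case (1).

Suppose every assignment violates at least $\delta M$ clauses. It suffices to consider unit vectors $w$ with $w_0>0$, since the conclusion is preserved by negation and by limits. Let $u=(w_0,qw_1,\dots,qw_N)$. A point $x\in\Gamma$, once rescaled, is at distance $|\langle u,x\rangle|/q$ from $w^\perp$.

Call variable $i$ *heavy* if $|u_i|>H$, where $H=\sqrt{120/\delta}$. Since $\sum_{i\ge1}u_i^2\le q^2\le12M$, at most $60M/H^2=\delta M/2$ clauses contain a heavy variable. The signs of $u$ therefore violate at least $\delta M/2$ clauses with no heavy variable. Lemma 1(2) assigns to each of these a segment that meets $u^\perp$, and no segment is assigned more than five times.

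We obtain at least $\delta M/10$ segments on which $\langle u,x\rangle$ has a zero and changes by at most $6H/G$ between consecutive points. For $18H/G\le\alpha\le1$, each of them contains at least $\lfloor\alpha G/(18H)\rfloor\ge\alpha G/(36H)$ points with $|\langle u,x\rangle|\le\alpha/3$. In total, at least $c\alpha n$ points lie within distance $\alpha\theta_0$ of $w^\perp$, where $c$ depends only on $\delta$. Finally, $18H/G\le n^{-(1-\epsilon)}$ for large $m$. ∎

In case (2) the proof gives $\theta(S)\le18H\theta_0/G$ for every $G\ge18H$, which is a gap of $\Omega(n/M)$. The gap exponential time hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts that the gap problem above needs time $2^{\Omega(M)}$ for some $\delta$. Under that hypothesis, taking $n=2^{\beta M}$ as in Theorem 2 excludes every ratio $o(n/\log n)$.

In multicast beamforming we are given $x_1,\dots,x_n\in\mathbb{C}^d$, and we minimize the power $\|w\|^2$ subject to $|\langle w,x_j\rangle|\ge1$ for all $j$. The optimum is $\theta(S)^{-2}$, with $\theta(S)$ now defined over complex unit vectors. A complex hyperplane can pass around a segment, so we block it with two-dimensional patches.

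**Theorem 6.** *For every $0<\epsilon<1$, it is NP-hard to approximate the minimum power within a factor $n^{1-\epsilon}$.*

*Proof.* After conjugating $w$, we may take $\langle w,x\rangle=\sum_iw_ix_i$. For each variable $i$ and clause $C$, consider the following patches, parametrized by $z\in\mathbb{C}$:

- $e_0-ze_i$, for $|z|\le1/2$;
- $e_i-ze_0$, for $|z|\le2$ with $|z-1|\ge1/3$ and $|z+1|\ge1/3$;
- $v_C-ze_0$, for $|z+3|\le1$.

If $\xi$ satisfies the formula, then $|\langle(1,\xi),x\rangle|\ge1/3$ on every patch.

Conversely, suppose that $\langle w,\cdot\rangle$ has no zero on any patch. The first family gives $w_0\ne0$ and $|w_i/w_0|<2$. The second then places $w_i/w_0$ within $1/3$ of some $\xi_i\in\{\pm1\}$. If $\xi$ violated a clause $C$, then $z=\langle w,v_C\rangle/w_0$ would lie within distance 1 of $-3$, giving a zero on the third family. So the formula is satisfiable.

Let $\gamma=m^{-\lceil2/\epsilon\rceil}$, where $m$ is large enough that $\gamma\le1/6$. For each patch, take the points given by all $z\in\gamma(\mathbb{Z}+\mathrm{i}\mathbb{Z})$ within distance $\gamma$ of its parameter region. This gives $n=O(m/\gamma^2)$ points. If the formula is satisfiable then $\theta(S)\ge1/(6\sqrt{N+1})$, and otherwise $\theta(S)\le\gamma$. The optimal powers differ by a factor $\Omega(1/(m\gamma^2))$, which exceeds $n^{1-\epsilon}=O(1/(m^3\gamma^2))$ for large $m$. ∎

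## 8 Conclusion and Discussion

Dense chains of unlabeled points restrict where a large-margin hyperplane can lie. We showed that these restrictions can express satisfiability, and that the resulting hardness gap grows linearly with the number of points. This settles the exponent of approximation for maximum margin clustering, the furthest hyperplane problem and multicast beamforming. For random data in a fixed dimension, the widest empty slab nevertheless identifies the hyperplane of lowest density.

Some lower-order factors remain open. For FHP, our upper and lower bounds differ by $(\log\log n)^2$ under ETH and by $\log\log n$ under its gap version. Improving the running time in Theorem 3 from $k^{O(k)}$ to $2^{O(k)}$ would close the latter gap. We have not determined the logarithmic factors for MMC or for complex data.
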